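# Equivalence $P$-values, correlated genes and the worst-case false discovery rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuke, Glonek and Solomon (2012) showed that an equivalence $P$-value can be small merely because the standard error is large, and advised against building $q$-values on it. We ask how wrong the resulting gene lists can be. The estimators are normal with known standard errors, those of the non-equivalent genes being bounded below. We find the largest false discovery rate over all numbers of genes and all correlation matrices, to first order as the nominal level $\alpha$ tends to zero. If no gene is equivalent, it is $\alpha(11+\sqrt{61})/12$, where the multiplier is Melas's best constant in the centred Hardy–Littlewood maximal inequality. If equivalent genes are allowed, it is $\alpha\log(1/\alpha)$, with leading constant one. Both limits are approached when every pair of genes has the same positive correlation.

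## 1 Introduction

### 1.1 Motivation for studying equivalence lists under correlation

A gene is equivalently expressed under two conditions if its true log ratio lies within a stated margin of zero. Tuke, Glonek and Solomon (2012) derived the $P$-value for this problem and found that it tends to zero as the standard error grows. They concluded that it does not measure evidence, and that the $q$-values of Storey (2002) should not be estimated from it.

It is nevertheless a valid $P$-value. For independent genes, the procedure of Benjamini and Hochberg (1995) therefore controls the false discovery rate (FDR). Whether the anomaly does any harm to a gene list is thus a question about dependence. Three situations suggest that it might.

*Illustration 1: An array effect.* An error shared by all spots on an array makes the estimators positively correlated. For one-sided tests this is harmless (Benjamini and Yekutieli, 2001). The proof uses the monotonicity of the $P$-value in the estimator, which equivalence $P$-values lack.

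*Illustration 2: Two noisy genes.* Suppose two non-equivalent genes share one error. Each looks equivalent when that error cancels its own log ratio. Between these two values of the error, both $P$-values may be small enough to be listed together, although neither would be listed alone.

*Illustration 3: Unequal precision.* Standard errors vary widely across an array. Precisely measured equivalent genes fill the list, and so determine the cutoff at which noisy genes are judged.

Much is now known about ordinary normal tests. Dobriban (2026) showed that correlation can break FDR control for two-sided tests. Lei (2026) proved lower bounds of order $\alpha\sqrt{\log(1/\alpha)}$ for one- and two-sided tests, and showed that they are sharp in one-factor models. Wei (2026) proved upper bounds of order $\alpha\log(1/\alpha)$ under arbitrary correlation, with leading constants $2e$ and $e$ respectively. When all null hypotheses are true, the FDR is the size of the test of Simes (1986). Zhang (2026) showed that, for a fixed number of two-sided tests, this size is at most $\alpha$ once $\alpha$ is small.

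These results do not cover the equivalence $P$-value, which can be smaller than the corresponding one-sided $P$-value by an arbitrarily large factor. The only earlier bound we know that applies to it under arbitrary correlation is $\alpha\sum_{k\le m}1/k$ for $m$ genes (Benjamini and Yekutieli, 2001). We remove the dependence on $m$ and find the exact first-order worst case.

In Section 2 we define the gene list and relate it to a maximal function. In Section 3 we state the two main theorems. Section 4 gives an example at the 5% level, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Equivalence $P$-values and maximal functions

### 2.1 The gene list and its false discovery rate

Gene $i=1,\dots,m$ has true log ratio $\theta_i$ and estimator $T_i\sim N(\theta_i,\sigma_i^2)$, with $\sigma_i$ known. The estimators are jointly normal with correlation matrix $\Sigma=(\rho_{ij})$, which may be singular. The gene is *null* if $|\theta_i|\ge\varepsilon$ and *equivalent* otherwise. Put
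$$\mu_i=\theta_i/\sigma_i,\qquad \delta_i=\varepsilon/\sigma_i,\qquad X_i=T_i/\sigma_i=\mu_i+Z_i .$$
Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The $P$-value of Tuke *et al.* is $P_i=F_{\delta_i}(|X_i|)$, where
$$F_\delta(x)=\Phi(x-\delta)-\Phi(-x-\delta)=\phi(\delta)\int_{-x}^{x}e^{-y^2/2}\cosh(\delta y)\,dy. \tag{1}$$
This function increases in $x$ and decreases in $\delta\ge0$.

Let $R$ be the largest $k\in\{0,\dots,m\}$ such that at least $k$ of the $P_i$ are at most $\alpha k/m$. The Benjamini–Hochberg list consists of the $R$ genes with $P_i\le\alpha R/m$. These are the genes with estimated $q$-value at most $\alpha$, when the proportion of null genes is estimated by one. If $V$ listed genes are null, then
$$\mathrm{FDR}=E\{V/\max(R,1)\}.$$

Fix any $\Delta>0$, and consider the models in which
$$\sigma_i\ge\varepsilon/\Delta\quad\text{for every null gene } i. \tag{2}$$
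Let $\mathrm{FDR}^*(\alpha)$ be the supremum of the FDR over all $m$, $(\theta_i)$, $(\sigma_i)$ and $\Sigma$ satisfying (2). Let $\mathrm{FDR}_0^*(\alpha)$ be the supremum over those of these models in which every gene is null.

Condition (2) isolates the anomaly noticed by Tuke *et al.* For $\alpha<\Phi(-\Delta)$, a null gene can be listed only because of the subtracted term $\Phi(-x-\delta)$ in (1). The same term sends the $P$-value to zero as the standard error grows.

### 2.2 The case of a shared error

Suppose that all correlations equal one. Then
$$X_i=Z-c_i,\qquad Z\sim N(0,1), \tag{3}$$
where we call $c_i=-\mu_i$ the *centre* of gene $i$. The gene is null exactly when $|c_i|\ge\delta_i$.

If every $\delta_i=\Delta$, small $P$-values satisfy $P_i\approx2\phi(\Delta)|Z-c_i|$. The list is therefore non-empty when some interval centred at $Z$ contains too many centres for its length. This is measured by the centred maximal function of a finite measure $\nu$,
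$$\mathcal M\nu(z)=\sup_{r>0}\frac{\nu[z-r,z+r]}{2r}.$$
We use the following result of Melas (2003, Theorem 1 and equation (1.4)). Here $\|\nu\|$ is total mass and $|\cdot|$ is Lebesgue measure.

**Theorem 1**: Let $\kappa=(11+\sqrt{61})/12=1.5675\ldots$. For every finite sum $\nu$ of positive point masses and every $\lambda>0$,
$$|\{\mathcal M\nu>\lambda\}|\le\kappa\|\nu\|/\lambda .$$
No smaller constant is valid, even for sums of unit masses at points which need not be distinct.

Perfect correlation is only a convenience. Replace $Z$ in (3) by $\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$, with independent standard normal $\xi_i$, and let $\rho\uparrow1$. The $P$-values converge almost surely, and almost surely no limit equals a cutoff $\alpha k/m$. Hence the FDR converges. Lower bounds proved under (3) therefore hold also for the supremum over common correlations $\rho\in(0,1)$.

## 3 Worst-case false discovery rates under arbitrary correlation

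The first theorem says that no correlation matrix is worse, to first order, than a shared error.

**Theorem 2**: For every $\Delta>0$,
$$\lim_{\alpha\downarrow0}\frac{\mathrm{FDR}_0^*(\alpha)}{\alpha}=\frac{11+\sqrt{61}}{12}.$$
The limit is the same if all genes have standard error $\varepsilon/\Delta$ and all pairs have a common correlation, ranging over $(0,1)$.

We prove the lower bound here and the upper bound in Appendix 1.

*Proof of the lower bound.* Let $\kappa'<\kappa$. By Theorem 1, a dilation and a translation, there are unit masses at $y_1,\dots,y_m\ge0$ whose sum $\nu$ satisfies $|E|\ge2\kappa' m$, where $E=\{\mathcal M\nu>1/2\}$. The set $E$ is bounded.

If $z\in E$, then $k=\nu[z-r,z+r]>r$ for some $r>0$. So at least $k\ge1$ of the $y_i$ lie within distance $k$ of $z$. Put
$$u=\min_{1\le k\le m}k^{-1}F_\Delta^{-1}(\alpha k/m)\sim\frac{\alpha}{2\phi(\Delta)m}.$$
In (3), take $\delta_i=\Delta$ and $c_i=\Delta+uy_i$. All genes are null, and $R>0$ whenever $Z\in\Delta+uE$. This event has probability
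$$\{1+o(1)\}\,\phi(\Delta)u|E|\ge\{\kappa'+o(1)\}\,\alpha. \qquad\square$$

The upper bound rests on two facts. A dense cluster of small null $P$-values must, outside an event of probability $O(\alpha^2)$, consist mainly of almost perfectly correlated genes. Along a random rotation of the error vector, such genes pass through zero at almost equal speeds, so Theorem 1 applies to their crossing times.

### 3.1 Allowing equivalent genes

**Theorem 3**: For every $\Delta>0$,
$$\lim_{\alpha\downarrow0}\frac{\mathrm{FDR}^*(\alpha)}{\alpha\log(1/\alpha)}=1 .$$
The limit is the same if all null genes have standard error $\varepsilon/\Delta$ and all pairs of genes have a common correlation, ranging over $(0,1)$.

The upper bound is proved in Appendix 1 and the lower bound in Appendix 2.

With a common positive correlation, the worst FDR is $\alpha$ for one-sided tests, and is $O(\alpha\sqrt{\log(1/\alpha)})$ for two-sided tests by the one-factor theorem of Lei (2026). Equivalence tests are thus worse than either in this model.

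Su (2018) linked the FDR to the Simes test on the null $P$-values, and obtained the rate $\alpha\log(1/\alpha)$ by letting an adversary choose the other $P$-values. Theorem 3 shows that ordinary equivalent genes can play the adversary. Su's linking argument, applied to Theorem 2, would give the leading constant $\kappa$. The true constant is one because a measure cannot be extremal in Theorem 1 over a long range of heights $\lambda$.

Unequal precision is needed for the logarithm. If (2) holds for the equivalent genes too, then for small $\alpha$ and $t\le\alpha$, the inequality $P_i\le t$ implies $|X_i|\le t/\phi(\Delta)$ for every gene. Lemma 1 of Appendix 1, with $d=1$, then gives $P(R>0)=O(\alpha)$, uniformly in $m$ and $\Sigma$.

## 4 A screen of 100 non-equivalent genes at the 5% level

The inflation in Theorem 2 is visible at conventional levels. We use equally spaced centres. This configuration gives the constant $3/2$, which Carbery and Soria had conjectured to be best possible (see Melas, 2003).

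Take $m=100$, $\alpha=0.05$ and $\sigma_i=\varepsilon$, with a shared error. Put $u=\alpha/\{2\phi(1)m\}=0.001033\ldots$, and place the centres at
$$\pm(1+3uj),\qquad j=0,\dots,49.$$
Every gene is null. Since $\cosh y\le e^{y^2/2}$, equation (1) gives $F_1(ku)\le\alpha k/m$.

A point between two consecutive centres of the same sign is within $u$ of one of them, or within $2u$ of both. In either case the list is non-empty. Hence
$$\mathrm{FDR}\ge P(1-u\le|Z|\le1+148u)>0.068 .$$

The same reasoning applies to Illustration 2. With $m=2$, the corresponding $u$, and centres $1$ and $1+3u$, the list is non-empty on an interval of length $5u$. The FDR is then at least $\{5/4+o(1)\}\alpha$. So the small-level validity proved by Zhang (2026) for two-sided tests fails for equivalence tests even with two genes.

## 5 Conclusion

Under (2), the behaviour of equivalence $P$-values at large standard errors has a cost which does not grow with the number of genes. To first order, the nominal level is multiplied by at most $(11+\sqrt{61})/12$ when no gene is equivalent, and by at most $\log(1/\alpha)$ in general. Neither factor can be reduced.

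The results assume known standard errors and hold $\Delta$ fixed as $\alpha\to0$. We have not determined the worst case when null genes may be arbitrarily precise, a problem which contains one-sided testing as a limit. Our extremal models have correlations close to one, so they limit what can be guaranteed and need not describe a typical array.

## Appendix 1: Upper bounds for arbitrary correlation matrices

Throughout, $C$ denotes a constant depending at most on $\Delta$, which may change from line to line.

We use two classical devices. Lemma 1 compares a maximal function with a Brownian martingale, in the spirit of Burkholder, Gundy and Silverstein (1971). Lemma 4 applies the transference principle of Calderón (1968) along the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 1**: Let $d\in\{1,2\}$, and let $Y_a\sim N(y_a,I_d)$ be finitely many jointly normal vectors. Let $N(r)$ be the number of $a$ with $|Y_a|\le\min(r,1+|y_a|/2)$. For any finite set of positive radii $r$ and any $\lambda>0$,
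$$P\Big(\max_r N(r)/r^d\ge\lambda\Big)\le\frac C\lambda\sum_a e^{-|y_a|^2/10}.$$

*Proof.* Write $N(r)=N'(r)+N''(r)$, where $N'(r)$ counts the indices with $r>1/(2+|y_a|)$. Then
$$\max_r N'(r)/r^d\le\sum_a(2+|y_a|)^d\,\mathbf 1\{|Y_a|\le1+|y_a|/2\}.$$
Projecting on the direction of $y_a$, the $a$th term has expectation at most
$$(2+|y_a|)^d\,\Phi(1-|y_a|/2)\le Ce^{-|y_a|^2/10}.$$
Markov's inequality deals with $N'$.

For $N''$, write $Y_a=y_a+B_a(1)$, where $(B_a)$ is a Brownian motion with the joint covariance of the $Y_a$. Define
$$D(s)=\sum_a(1-s)^{-d/2}\exp\Big\{-\frac{|y_a+B_a(s)|^2}{2(1-s)}\Big\},\qquad0\le s<1 .$$
Up to a constant factor, the $a$th term is the conditional density of $Y_a$ at zero. So $D$ is a non-negative continuous martingale, with $D(0)=\sum_ae^{-|y_a|^2/2}$.

Let $A$ be the event that $N''(r)\ge\lambda r^d/2$ for some radius $r$. On $A$, take the least such $r$ and put $s=1-r^2$. Both are functions of $Y=(Y_a)$, and $r\le1/2$. The Brownian bridge is independent of its endpoint, so given $Y$,
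$$y_a+B_a(s)=sY_a+r^2y_a+r\sqrt s\,\xi_a,\qquad\xi_a\sim N(0,I_d).$$
For each index counted by $N''(r)$, this vector has length at most $r(2+|\xi_a|)$.

Now $P(|\xi_a|>2)<1/4$. By Markov's inequality, with conditional probability at least $1/2$, at least half of the counted indices have $|\xi_a|\le2$. In that case $D(s)\ge\lambda e^{-8}/4$. The maximal inequality for non-negative martingales gives
$$P(A)/2\le P\big(\sup_s D(s)\ge\lambda e^{-8}/4\big)\le4e^8D(0)/\lambda. \qquad\square$$

*Reduction to a count.* Fix a small $\eta>0$, and put $\tau=\eta^3$ and $b=1/\phi(\Delta)$. From now on $\alpha$ is sufficiently small in terms of $\eta$ and $\Delta$ only, and $t$ ranges over $\{\alpha k/m:1\le k\le m\}$.

For a null gene put
$$\delta_i'=\min(|\mu_i|,\Delta)\ge\delta_i,\qquad b_i=\frac{1+\eta}{2\phi(\delta_i')}\le b .$$
By (1), $F_{\delta_i}(b_it)\ge F_{\delta_i'}(b_it)\ge(1+\eta)te^{-b^2\alpha^2/2}>t$. So $P_i\le t$ implies $|X_i|\le b_it$. Also
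$$2b_i\phi(\mu_i)\le1+\eta,\qquad|\log b_i-\log b_j|\le\Delta\,\big||\mu_i|-|\mu_j|\big|. \tag{4}$$

Call a null gene *retained* if $|\mu_i|\le\alpha^{-1/2}$. Let $S_t$ be the set of retained genes with $|X_i|\le b_it$, and put
$$M=\max_t\frac{\#S_t}{mt}.$$
Apply Lemma 1, with $d=1$ and $r=bt$, to the null genes not retained. Outside an event of probability $Ce^{-1/(10\alpha)}$, at most $mt$ of them have $P_i\le t$, for every $t$. Taking $t=\alpha R/m$ when $R>0$, we obtain, outside that event,
$$V/\max(R,1)\le\min\{1,\alpha(M+1)\}. \tag{5}$$

Put $\omega_{ij}=(1-\rho_{ij}^2)^{1/2}$. Call the ordered pair $(i,j)$ *far* if $\omega_{ij}+\big||\mu_i|-|\mu_j|\big|\ge\tau$. Let
$$G=\max_t\frac{\#\{\text{far pairs in }S_t\times S_t\}}{(mt)^2}.$$

**Lemma 2**: For every $\lambda>0$, $P(G\ge\lambda)\le C/(\tau^2\lambda)$.

*Proof.* We may assume $12b\alpha\le\tau$. If $\omega_{ij}=0$ and $i,j\in S_t$, then $\big||\mu_i|-|\mu_j|\big|\le2b\alpha$, so the pair is not far.

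For a far pair with $\omega=\omega_{ij}>0$ and $\rho=\rho_{ij}$, put
$$Y=\Big(X_i,\frac{X_j-\rho X_i}{\omega}\Big)\sim N(y,I_2),\qquad y=\Big(\mu_i,\frac{\mu_j-\rho\mu_i}{\omega}\Big).$$
Since $1-|\rho|\le\omega$,
$$\big||\mu_i|-|\mu_j|\big|\le|\mu_j-\rho\mu_i|+(1-|\rho|)|\mu_i|\le2\omega|y| .$$
Hence $1+2|y|\ge\tau/\omega$. If $i,j\in S_t$, then
$$|Y|\le3bt/\omega\le\tau/(4\omega)\le1+|y|/2 .$$

For $l\ge0$, define $G_l$ like $G$, using only the far pairs with $2^{-l-1}<\omega\le2^{-l}$. There are at most $m^2$ such pairs, and each has
$$e^{-|y|^2/10}\le C(1+2|y|)^{-4}\le C\min\{1,(2^l\tau)^{-4}\}.$$
Lemma 1, with $d=2$ and $r=6b2^lt$, gives
$$P(G_l\ge\lambda)\le a_l/\lambda,\qquad a_l=C4^l\min\{1,(2^l\tau)^{-4}\}.$$
We have $G\le\sum_lG_l$ and $\sum_l\sqrt{a_l}\le C/\tau$. Dividing $\lambda$ among the $G_l$ in proportion to $\sqrt{a_l}$ yields $P(G\ge\lambda)\le(\sum_l\sqrt{a_l})^2/\lambda$. $\square$

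*Sorting genes by speed.* Let $W$ be an independent copy of the vector $Z=(Z_i)$, and let $U$ be uniform on $[0,1]$ and independent of both. Call a retained gene *good* if $Z_i^2+W_i^2-\mu_i^2\ge\eta^2$. For a good gene put
$$v_i=(Z_i^2+W_i^2-\mu_i^2)^{1/2},$$
and assign the gene to the *class* $\lfloor\eta^{-1}\log(v_i/b_i)+U\rfloor$. Let $M_j$ be defined like $M$, counting only good genes of class $j$, and let $\widetilde M=\max_jM_j$.

For a retained gene with $|X_i|\le b\alpha$, and small $\alpha$,
$$|Z_i^2-\mu_i^2|=|X_i^2-2\mu_iX_i|\le b^2\alpha^2+2b\alpha^{1/2}\le\eta^4. \tag{6}$$

**Lemma 3**: For every $\lambda>0$,
$$P(M\ge\lambda)\le(1+C\sqrt\eta)\,P\{\widetilde M\ge(1-\sqrt\eta)\lambda\}+C\tau^{-3}\lambda^{-2}.$$

*Proof.* By Lemma 2, $P(M\ge\lambda,\ G>\tau M^2)\le C\tau^{-3}\lambda^{-2}$.

Condition on a value of $X$ for which $M\ge\lambda$ and $G\le\tau M^2$. Let $S=S_t$ attain the maximum defining $M$. At most a fraction $\tau$ of the pairs in $S\times S$ are far. So some $h\in S$ is far from at most a fraction $\tau$ of $S$. Both $S$ and $h$ can be chosen as functions of $X$ alone.

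Let $i\in S$ not be far from $h$. With probability at least $1-4\eta$, both $|W_i|$ and $|W_h|$ are at least $2\eta$. On this event (6) shows that both genes are good, and that $v_i$ and $v_h$ are within $\eta^3/2$ of $|W_i|$ and $|W_h|$. By (4),
$$\Big|\log\frac{v_i}{b_i}-\log\frac{v_h}{b_h}\Big|\le\frac{\big||W_i|-|W_h|\big|+\eta^3}{\eta}+\Delta\tau .$$
The right side has expectation at most $C\eta^2$, because
$$E\big||W_i|-|W_h|\big|\le\{2(1-|\rho_{ih}|)\}^{1/2}\le\sqrt2\,\tau .$$
Given $W$, the shift $U$ separates the two genes with probability at most $\eta^{-1}$ times the left side. So, with probability at least $1-C\eta$, genes $i$ and $h$ are good and in the same class.

The expected fraction of $S$ for which this fails is at most $\tau+C\eta$. By Markov's inequality, with conditional probability at least $1-C\sqrt\eta$, one class contains at least a fraction $1-\sqrt\eta$ of $S$. Then $\widetilde M\ge(1-\sqrt\eta)\lambda$, and the lemma follows. $\square$

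**Lemma 4**: For every $\lambda>0$ and $L\ge1$,
$$P(\widetilde M\ge\lambda)\le(1+C\eta)\,\kappa/\lambda,\qquad E\min(\widetilde M,L)\le1+(1+C\eta)\log(2L).$$

*Proof.* Put
$$Z(s)=Z\cos s+W\sin s,\qquad W(s)=-Z\sin s+W\cos s,\qquad X(s)=\mu+Z(s).$$
For each $s$, the triple $(Z(s),W(s),U)$ has the law of $(Z,W,U)$. Write $S_t(s)$, $M_j(s)$ and $\widetilde M(s)$ for the quantities computed from it. Since $Z_i(s)^2+W_i(s)^2$ is constant, goodness, $v_i$ and the classes do not depend on $s$.

Fix $(Z,W,U)$, and put $u_j=e^{\eta(j-U)}$. A good gene of class $j$ has $u_j\le v_i/b_i<e^\eta u_j$. By (6), whenever $|X_i(s)|\le b\alpha$,
$$|X_i'(s)|=|W_i(s)|\ge(v_i^2-\eta^4)^{1/2}\ge(1-\eta)v_i .$$
If $i\in S_t(s)$, we may therefore move $s$ in the direction that reduces $|X_i|$, and reach a zero of $X_i$ within distance
$$r=\frac{t}{(1-\eta)u_j}.$$
For a non-empty class, $u_j\ge e^{-\eta}\eta/b$. Hence $r\le\eta$ for small $\alpha$.

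Let $I=[-\eta,2\pi+\eta]$. For each good gene of class $j$, place mass $2/\{m(1-\eta)u_j\}$ at each zero of $X_i$ in $I$, and let $\nu_j$ be the sum of these masses. We have shown that
$$M_j(s)\le\mathcal M\nu_j(s),\qquad0\le s\le2\pi. \tag{7}$$

We next bound the total mass. In polar coordinates for $(Z_i,W_i)$, the angle is uniform and independent of the radius. Given that gene $i$ is good and given $v_i$, the expected number of zeros in $I$ is thus $|I|/\pi$. On $v\ge\eta$, the variable $v_i$ has density $ve^{-(v^2+\mu_i^2)/2}$, so
$$E(v_i^{-1};\ i\text{ good})\le\int_0^\infty e^{-(v^2+\mu_i^2)/2}\,dv=\pi\phi(\mu_i).$$
Using $1/u_j\le e^\eta b_i/v_i$ and (4),
$$E\sum_j\|\nu_j\|\le\frac{e^\eta|I|}{m(1-\eta)}\sum_i2b_i\phi(\mu_i)\le2\pi(1+C\eta). \tag{8}$$

Theorem 1 also bounds $|\{\mathcal M\nu\ge\lambda\}|$, by continuity of its right side. With (7) and (8), it gives the first assertion:
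$$P(\widetilde M\ge\lambda)=\frac1{2\pi}E\big|\{s\in[0,2\pi]:\widetilde M(s)\ge\lambda\}\big|\le\frac{\kappa}{2\pi\lambda}E\sum_j\|\nu_j\|\le(1+C\eta)\frac\kappa\lambda .$$

For the second, let $\mathcal M^+\nu(s)=\sup_r\nu[s,s+r]/r$, and let $\mathcal M^-$ be its mirror image. The rising sun lemma (Riesz, 1932) gives $|\{\mathcal M^\pm\nu>\lambda\}|\le\|\nu\|/\lambda$. Also $\mathcal M\nu\le(\mathcal M^+\nu+\mathcal M^-\nu)/2$. Consequently
$$\{\min(\mathcal M\nu,L)-1\}_+\le\tfrac12\sum_\pm\{\min(\mathcal M^\pm\nu,2L)-1\}_+ .$$
This follows from convexity if both one-sided functions are at most $2L$. Otherwise the right side exceeds $L-1$.

The integral of the right side over the line is at most $\|\nu\|\int_1^{2L}d\lambda/\lambda=\|\nu\|\log(2L)$. Finally,
$$\min\{\widetilde M(s),L\}\le1+\sum_j\{\min(M_j(s),L)-1\}_+ .$$
Average over $s\in[0,2\pi]$, take expectations, and use (7) and (8). $\square$

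**Theorems 2 and 3, upper bounds**: As $\alpha\to0$,
$$\mathrm{FDR}_0^*(\alpha)\le\{\kappa+o(1)\}\alpha,\qquad\mathrm{FDR}^*(\alpha)\le\{1+o(1)\}\,\alpha\log(1/\alpha).$$

*Proof.* If all genes are null and $R>0$, then $V/R=1$. By (5) and Lemmas 3 and 4,
$$\mathrm{FDR}\le P(M\ge\alpha^{-1}-1)+Ce^{-1/(10\alpha)}\le(1+C\sqrt\eta)\,\kappa\alpha+C\tau^{-3}\alpha^2 .$$

In general, (5) gives $\mathrm{FDR}\le\alpha+\alpha E\min(M,1/\alpha)+Ce^{-1/(10\alpha)}$. Integrating Lemma 3 over $1\le\lambda\le1/\alpha$ and then using Lemma 4,
$$E\min(M,1/\alpha)\le(1+C\sqrt\eta)\,E\min(\widetilde M,1/\alpha)+C\tau^{-3}\le(1+C\sqrt\eta)\log(1/\alpha)+C\tau^{-3}.$$
Both bounds are uniform over the models satisfying (2). Let $\alpha\to0$ and then $\eta\to0$. $\square$

## Appendix 2: A model attaining $\alpha\log(1/\alpha)$

We work in model (3). Using non-null hypotheses to steer the cutoff is an idea found in Su (2018) and Lei (2026). Here the equivalent genes bring the procedure close to listing $k$ genes, at each rank $k$ in a geometric sequence. A few null genes then select the rank which matches the distance from $Z$ to a large cluster of null centres.

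Fix $\eta\in(0,1/4)$ and $\beta\in(1,2)$. Choose $\gamma>0$ so small that
$$(1+\gamma)/\beta<e^{1/\beta-1}<1-\gamma,\qquad3\gamma<\beta^{-1}-\beta^{-2}. \tag{9}$$
This is possible because $1/\beta<e^{1/\beta-1}<1$. Put
$$K=\Big\lfloor\frac{(1-2\eta)\log(1/\alpha)}{\log\beta}\Big\rfloor,\qquad n=10^{2K},\qquad A=\lceil1/\alpha\rceil,\qquad m=\lceil(1+\eta)An\rceil,$$
and let $k_j=\lceil n\alpha^{-\eta}\beta^j\rceil$ for $0\le j\le K$.

All asymptotic statements below are for $\alpha\to0$ and are uniform in $j$. We have $n=o(k_0)$, $k_K=O(n\alpha^{\eta-1})=o(m)$ and $\log m=O(\log(1/\alpha))$. By (1), uniformly for $0<k\le m$,
$$x(k):=F_\Delta^{-1}(\alpha k/m)\sim\frac{\alpha k}{2\phi(\Delta)m}. \tag{10}$$
Write $x_j=x(k_j)$ and $\ell=10(A+1)x_K=O(\alpha^\eta)$.

**Lemma 5**: There is $c=c(\beta,\gamma)>0$ such that, for small $\alpha$, one can choose $\{1+o(1)\}k_K$ equivalent genes with the following properties. Let $N_1(k)$ be the number of them with $P$-value at most $\alpha k/m$. Whenever $Z\in[\Delta,\Delta+\ell]$:

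1. $N_1(k_j)\ge k_j-n-10^j$ for $0\le j\le K$;
2. $N_1(k)\le k-n-10^j+2$ if $|k/k_j-1|\le\gamma$;
3. $N_1(k)\le(1-c)k$ if $k\ge k_0$ and $|k/k_j-1|>\gamma$ for every $j$.

*Proof.* Define $d_j$ by $F_{d_j}(1)=\alpha k_j/m$. Then $\min_jd_j\to\infty$ and $\max_jd_j=O(\sqrt{\log(1/\alpha)})$, so $\ell d_j\to0$. Treating $k$ as a real variable, put
$$\xi_j(k)=F_{d_j}^{-1}(\alpha k/m),\qquad h_j=2\xi_j'(k_j),\qquad g_j(k)=k_j+2\{\xi_j(k)-1\}/h_j .$$

As $d\to\infty$, Mills' ratio gives $F_d'(1)\sim dF_d(1)$ and $F_d(1+y/d)/F_d(1)\to e^y$, uniformly for bounded $y$. Hence $h_j\sim2/(d_jk_j)$. Moreover $F_d$ is convex on $[0,2]$ for $d\ge3$, since $y\phi(y)$ decreases for $y\ge1$. So, for $k/k_j$ in a fixed compact subinterval of $(0,\infty)$ containing $1$, the function $g_j$ is concave, with $g_j(k_j)=k_j$ and $g_j'(k_j)=1$. On that range,
$$g_j(k)\le k,\qquad g_j(k)=k_j\{1+\log(k/k_j)+o(1)\}. \tag{11}$$

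We construct groups $j=0,\dots,K$ in turn. Let $Q_j$ be the total size of groups $0,\dots,j$, with $Q_{-1}=0$. Define $a_j$ by
$$Q_{j-1}+2(1-a_j)/h_j=k_j-n-10^j. \tag{12}$$
Group $j$ has standard error $\varepsilon/d_j$. It has one gene at each centre $\Delta\pm(a_j+ih_j)$, for integers $i\ge0$ with $a_j+ih_j\le1+\ell$.

Provided that $a_j\le1$, equation (12) gives
$$Q_j=k_j-n-10^j+2\ell/h_j+O(1)\sim k_j ,$$
with an error that does not depend on the earlier groups. Inductively, $d_0(1-a_0)\to1$ and $d_j(1-a_j)\to1-1/\beta$ for $j\ge1$. Thus $a_j\to1$ from below and $\ell=o(1-a_j)$. All centres have modulus at most $\Delta+2<d_j$, so these genes are equivalent.

Let $Z=\Delta+s$ with $0\le s\le\ell$. The distances from $Z$ to the centres of group $j$ are $a_j+ih_j\mp s$. The group contributes to $N_1(k)$ the number of these distances which are at most $\xi=\xi_j(k)$.

For $a_j+\ell\le\xi\le1$, the shifts $\mp s$ cancel, and this number lies between
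$$2(\xi-a_j)/h_j\quad\text{and}\quad2(\xi-a_j)/h_j+2. \tag{13}$$
The upper bound also holds for $\xi>1$. No gene of the group is counted if $\xi<a_j-\ell$, and all are counted if $\xi\ge1+2\ell$.

By (11), group $j\ge1$ therefore contributes nothing for $k\le\{e^{1/\beta-1}-o(1)\}k_j$. Every group contributes fully for $k\ge\{1+o(1)\}k_j$.

Suppose $|k/k_j-1|\le\gamma$. By (9), the earlier groups contribute fully, the later groups contribute nothing, and $\xi_j(k)\ge a_j+\ell$. Equations (12) and (13) give assertion 1 at $k=k_j$. They also give $N_1(k)\le g_j(k)-n-10^j+2$, which with (11) is assertion 2.

For $k_{j-1}\le k\le k_j$, the same counts and $\ell/h_j=o(k_j)$ give, uniformly,
$$N_1(k)\le k_j\big[\max\{1/\beta,\ 1+\log(k/k_j)\}+o(1)\big].$$
Now $\max(1/\beta,1+\log y)<y$ for $1/\beta<y<1$, so assertion 3 holds on these ranges by compactness. For $k>(1+\gamma)k_K$ it follows from $N_1(k)\le Q_K\sim k_K$. $\square$

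**Theorem 3, lower bound**: There are models (3), with $\delta_i=\Delta$ for every null gene, in which $\mathrm{FDR}\ge\{1-o(1)\}\,\alpha\log(1/\alpha)$.

*Proof.* To the genes of Lemma 5, add $A$ blocks of null genes with $\delta_i=\Delta$. Block $a=1,\dots,A$ has midpoint $z_a=\Delta+10ax_K$. It contains

- $n$ *core* genes with centre $z_a$;
- for each $j=1,\dots,K$, a set of $10^j$ *selector* genes of index $j$ at each of the two centres $z_a\pm(x_{j-1}+x_j)$.

Each block has $\{1+o(1)\}n$ genes, so fewer than $m$ genes have been used. Make up the total with null genes having $\delta_i=\Delta$ and centre $\Delta+2$. Their $P$-values exceed $\alpha$ when $Z\in[\Delta,\Delta+\ell]$.

Let $N_0(k)$ be the number of null centres within $x(k)$ of $Z$. Then $R$ is the largest $k$ with $N_0(k)+N_1(k)\ge k$. For $1\le a\le A$ and $1\le j\le K-2$, consider the event
$$x_{j-1}<|Z-z_a|\le x_j. \tag{14}$$
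These events are disjoint, and each implies $Z\in[\Delta,\Delta+\ell]$.

On (14), the core of block $a$ and one of its two sets of selectors of index $j$ lie within $x_j$ of $Z$. So $N_0(k_j)\ge n+10^j$, and assertion 1 of Lemma 5 gives $R\ge k_j$. In particular, all $n$ core genes are listed.

We claim that $R<k_{j+2}$. Take any $k$ with $k_{j+2}\le k\le m$.

*Case 1: $|k/k_l-1|\le\gamma$ for some $l$.* By (9), $l\ge j+2$. By (9) and (10),
$$|Z-z_a|+x(k)\le x_{l-2}+(1+2\gamma)x_l<x_{l-1}+x_l .$$
So $N_0(k)$ counts no other block and no selector of index $l$ or more. Hence
$$N_0(k)\le n+2(10+\dots+10^{l-1})<n+10^l-2 .$$
Assertion 2 gives $N_0(k)+N_1(k)<k$.

*Case 2: there is no such $l$.* An interval of radius $x(k)$ meets at most $2+x(k)/x_K$ blocks. By (10),
$$N_0(k)\le2n(2+2k/k_K)\le8nk/k_0=o(k).$$
Assertion 3 gives $N_0(k)+N_1(k)<k$. This proves the claim.

Thus $V/R\ge n/k_{j+2}$ on (14). By (10), that event has probability
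$$\{1+o(1)\}\,2\phi(\Delta)(x_j-x_{j-1})=\{1+o(1)\}\,\alpha(k_j-k_{j-1})/m .$$
Summing over $a$ and $j$,
$$\mathrm{FDR}\ge\{1+o(1)\}\,\alpha\,\frac{An}{m}\,(K-2)\,\frac{1-1/\beta}{\beta^2}.$$
It follows that
$$\liminf_{\alpha\downarrow0}\frac{\mathrm{FDR}}{\alpha\log(1/\alpha)}\ge\frac{1-2\eta}{1+\eta}\cdot\frac{1-1/\beta}{\beta^2\log\beta}.$$
The right side tends to one as $\eta\downarrow0$ and $\beta\downarrow1$. $\square$
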